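# A $\kappa^{3/2}$ lower bound for inertial and other first-order methods on relaxed cocoercive gradient problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the equation $Tz=0$ can be solved when $T$ is a Lipschitz continuous and relaxed cocoercive gradient mapping, with no relation imposed between the constants. These are exactly the bi-Lipschitz gradient mappings. If $\kappa$ is the condition number, then $O(\kappa^2\log(1/\varepsilon))$ evaluations suffice without inertia, and for affine mappings inertia reduces this to $O(\kappa\log(1/\varepsilon))$. We prove that this square-root acceleration is impossible for nonlinear mappings. In sufficiently high dimension, every method needs $\Omega(\kappa^{3/2}\log(1/\varepsilon))$ evaluations in the worst case. The method may be randomized, may have unlimited memory, and may use function values and Hessian-vector products. For symmetric curvature bounds, this answers negatively a question of Su, Zhang and Zhao. It also limits every inertial scheme for the associated systems of variational inequalities. The exact exponent, which lies in $[3/2,2]$, is not determined.

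*2020 Mathematics Subject Classification.* 47J25, 49J40, 90C60.

*Key words and phrases.* Inertial iterative method, relaxed cocoercive mapping, uniform nondegeneracy, oracle complexity, lower bound.

## 1. Introduction

Inertial terms are added to iterative methods in order to accelerate them. For strongly convex minimization, the ideas of Polyak [8] and Nesterov [7] replace the condition number in the iteration count by its square root. A similar gain has been sought under much weaker hypotheses. One of them is relaxed cocoercivity, which Verma [12] and Huang and Noor [4] used for systems of variational inequalities. Jabeen, Macías, Macías-Díaz and Ullah [5] recently proposed an inertial method for systems of general quasi-variational inequalities with Lipschitz, relaxed cocoercive mappings. They prove convergence, and they support the acceleration by an experiment.

The theorems of [5] also impose inequalities between the constants, and these force the mappings to be strongly monotone. Without those inequalities, the two hypotheses say precisely that the mapping is bi-Lipschitz (Lemma 1). For a smooth gradient mapping, normalized to be $1$-Lipschitz, every Hessian then has its spectrum in
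$$[-1,-1/\kappa]\cup[1/\kappa,1].\tag{1}$$
The solution is unique and stable, but it may be a saddle point of any index.

Such problems are known to be tractable. Abernethy, Lai and Wibisono [1] obtained linear convergence for nondegenerate saddle problems under additional bounds, including a Lipschitz Hessian. Su, Zhang and Zhao [10, 11] developed a global, dimension-free first-order theory under uniform nondegeneracy alone. In [11] they ask whether the dependence of their complexity bound on the condition number can be reduced to a square root. For the spectral set (1), the unaccelerated count is $O(\kappa^2\log(1/\varepsilon))$, as we recall in Proposition 1. We therefore take their question in the following form.

> Is there a first-order method which solves every problem satisfying (1) with $O(\kappa\log(1/\varepsilon))$ evaluations?

For an affine mapping $Tz=Hz-b$ the answer is positive. It suffices to apply the Chebyshev iteration, which is an inertial method, to $H^2z=Hb$. To our knowledge, no lower bound stronger than those given by affine problems (see [6]) was available for the nonlinear class.

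We show that the answer is negative. In sufficiently high dimension, $\Omega(\kappa^{3/2}\log(1/\varepsilon))$ evaluations are necessary, even for randomized methods (Theorem 1). Thus nonlinear problems are harder than affine problems with the same spectral bounds, by a power of $\kappa$. No such gap exists in strongly convex minimization.

The construction starts from a chain along which the solution decays over about $\kappa$ links. In each link we insert a path of about $\sqrt\kappa$ further variables. A nonlinear switch forces a method to traverse this path, while the solution bypasses it. The main point is that the switch can be a gradient and can leave the order of the condition number unchanged.

Several tools come from earlier work. Tridiagonal chains are classical [6, 7]. Their combination with flat regions and random rotations is taken from Woodworth and Srebro [13] and Carmon et al. [2]. Our treatment of the linear part is related to the reduction to block Krylov methods by Chewi et al. [3]. Yue, Fang and Lin [14] excluded acceleration under the Polyak–Łojasiewicz inequality, which is a different hypothesis and does not require an injective gradient.

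## 2. Preliminaries

Let $\mathtt H=\mathbb R^d$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $\Pi_{\mathcal C}$ be the projection onto a closed convex set $\mathcal C$. In fixed-point form, the system considered in [5] is
$$\begin{cases}\mathsf x=\Pi_{\mathcal C(\mathsf y,\mathsf x)}[\eth(\mathsf y)-\rho_1T_1(\mathsf y,\mathsf x)],\\ \mathsf y=\Pi_{\mathcal C(\mathsf x,\mathsf y)}[\eth(\mathsf x)-\rho_2T_2(\mathsf x,\mathsf y)].\end{cases}\tag{2}$$
A lower bound for a special case is also a lower bound for (2). We need two cases.

**I.** If $\mathcal C\equiv\mathtt H$, $\eth=I$, $\rho_1=\rho_2=\rho$ and $T_1(\mathsf x,\mathsf y)=T_2(\mathsf x,\mathsf y)=T\mathsf x$, then (2) becomes
$$\mathsf x=\mathsf y-\rho T\mathsf y,\qquad \mathsf y=\mathsf x-\rho T\mathsf x.\tag{3}$$

**II.** If in addition $T$ is $1$-Lipschitz and $0<\rho<2$, then (3) is equivalent to $\mathsf x=\mathsf y$ and $T\mathsf x=0$. Indeed, (3) gives $T\mathsf y=-T\mathsf x$, so that $2\|T\mathsf x\|\le\|\mathsf x-\mathsf y\|=\rho\|T\mathsf x\|$.

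**Definition 1.** A mapping $T$ is *relaxed $(\xi,r)$-cocoercive*, where $\xi,r>0$, if
$$\langle Tz-Tz',z-z'\rangle\ge-\xi\|Tz-Tz'\|^2+r\|z-z'\|^2\qquad\forall z,z'\in\mathtt H.$$

Throughout, $\Delta$ denotes the difference between the values of a quantity at two points.

**Lemma 1.** *A mapping $T$ is relaxed $(\xi,r)$-cocoercive for some $\xi,r>0$ if and only if $\|\Delta T\|\ge\mu\|\Delta z\|$ for some $\mu>0$ and all pairs of points.*

*Proof.* By Definition 1, the ratio $\ell=\|\Delta T\|/\|\Delta z\|$ satisfies $\ell+\xi\ell^2\ge r$, so it is bounded away from zero. Conversely, $\|\Delta T\|\ge\mu\|\Delta z\|$ gives
$$\langle\Delta T,\Delta z\rangle\ge-\mu^{-1}\|\Delta T\|^2\ge-2\mu^{-1}\|\Delta T\|^2+\mu\|\Delta z\|^2.\qquad\square$$

**Definition 2.** For $\kappa\ge1$, let $\mathcal G_\kappa(d)$ be the set of functions $f\in C^\infty(\mathbb R^d)$ whose gradient $T=\nabla f$ satisfies
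$$\kappa^{-1}\|z-z'\|\le\|Tz-Tz'\|\le\|z-z'\|\qquad\forall z,z'\in\mathbb R^d.$$

Such a mapping $T$ is relaxed $(2\kappa,1/\kappa)$-cocoercive, and every Hessian of $f$ has its spectrum in (1).

The next lemma provides the switch. Subscripts denote partial derivatives, and $C$ denotes absolute constants.

**Lemma 2.** *For every $\sigma>0$ there is a function $\Psi(x,p,a,t)$ in $C^\infty(\mathbb R^4)$ with the following properties.*

**i.** *$\nabla\Psi$ is $C$-Lipschitz.*

**ii.** *Any two points with the same $t$ satisfy*
$$\Delta\Psi_p\,\Delta x+\Delta\Psi_x\,\Delta p\ \ge\ \tfrac18(\Delta\Psi_a)^2-2(\Delta a)^2.\tag{4}$$

**iii.** *$\|\nabla\Psi(x,0,0,0)\|\le C\sigma$ for all $x\ge0$.*

**iv.** *If $t\ge\sigma$, $|x|<t/2$ and $|p-a|<t/2$, then*
$$\Psi(x,p,a,t)=x(p-2a)-\tilde g(p,t),$$
*where $\tilde g$ is smooth and vanishes whenever $t\ge\sigma$ and $|p|<t/2$.*

*Proof.* Put
$$g(p,t)=\tfrac12(p-t)_+^2-\tfrac12(-p-t)_+^2,\qquad \psi=x(p-2a)-g(p,t)-4tp.$$
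Then $\nabla\psi$ is Lipschitz, and $g_p=(p-t)_++(-p-t)_+$ is $1$-Lipschitz in $p$. Write $\zeta=(x,p)$, $\pi=(a,t)$ and
$$G(\zeta,\pi)=(\psi_p,\psi_x)=(x-g_p-4t,\ p-2a).$$
For fixed $\pi$,
$$\langle\Delta G,\Delta\zeta\rangle\ge(\Delta x)^2+(\Delta p)^2-|\Delta x||\Delta p|\ge\tfrac12\|\Delta\zeta\|^2.\tag{5}$$
In the orthonormal coordinates $u=(x+p)/\sqrt2$ and $v=(x-p)/\sqrt2$, the vector $G$ is $(\psi_u,-\psi_v)$. Hence $\psi$ is strongly convex in $u$ and strongly concave in $v$. Using these coordinates, define
$$\varphi(u,v,\pi)=\min_{\lambda_1\ge0}\max_{\lambda_2\ge0}\psi(u-\lambda_1,v-\lambda_2,\pi).$$

Let $K=\{u,v\ge0\}=\{x\ge|p|\}$. By (5) and Stampacchia's theorem [9], the variational inequality for $G(\cdot,\pi)$ on $\zeta-K$ has a unique solution $\hat\zeta=(\hat x,\hat p)$. Thus $\lambda=\zeta-\hat\zeta$ is the unique saddle point in the definition of $\varphi$. With $\hat G=G(\hat\zeta,\pi)$, it is characterized by
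$$\zeta-\hat\zeta\in K,\qquad-\hat G\in K,\qquad\langle\hat G,\zeta-\hat\zeta\rangle=0.\tag{6}$$
Inner products of elements of $K$ are nonnegative, so (6) at two points gives
$$\langle\Delta\hat G,\Delta\zeta\rangle\ge\langle\Delta\hat G,\Delta\hat\zeta\rangle.\tag{7}$$
By (5), the right side is at least $\frac14\|\Delta\hat\zeta\|^2-C\|\Delta\pi\|^2$. The left side is at most $C(\|\Delta\hat\zeta\|+\|\Delta\pi\|)\|\Delta\zeta\|$. Therefore $\hat\zeta$ is a Lipschitz function of $(\zeta,\pi)$.

Let $\lambda,\lambda'$ be the saddle points at two arguments. By the saddle inequalities, the increment of $\varphi$ lies between the increments of the shifted function $\psi$ with the shift frozen at $(\lambda_1',\lambda_2)$ and at $(\lambda_1,\lambda_2')$. Since the saddle point is continuous, $\varphi$ is differentiable and
$$\nabla\varphi(\zeta,\pi)=\nabla\psi(\hat\zeta,\pi).$$
In particular, $\nabla\varphi$ is Lipschitz, $(\varphi_p,\varphi_x)=\hat G$ and $\varphi_a=-2\hat x$. If $\Delta t=0$, then (5) and (7) give
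$$\langle\Delta\hat G,\Delta\zeta\rangle\ge\tfrac12\|\Delta\hat\zeta\|^2-2\Delta a\,\Delta\hat p\ge\tfrac12(\Delta\hat x)^2-2(\Delta a)^2.$$
This is (4) for $\varphi$.

We identify $\hat\zeta$ in two regions. At $(x,0,0,0)$ with $x\ge0$, the point $\hat\zeta=0$ satisfies (6), so $\nabla\varphi=0$ there. If $|x|\le t$ and $|p-a|\le t$, then
$$|\psi_x|=|2(p-a)-p|\le|p|+2t\le-x+(|p|-t)_++4t=-\psi_p.$$
In this region $\hat\zeta=\zeta$ satisfies (6), so $\varphi=\psi$.

Finally, let $\chi$ be a smooth radial probability density on $\mathbb R^4$, supported in the ball of radius $\sigma/10$. Set $\Psi=\chi*(\varphi+4tp)$ and $\tilde g=\chi*g$. Properties i and iii follow from the Lipschitz bound. The term $4tp$ does not affect (4), and convolution preserves (4) by Jensen's inequality. At a point as in iv, the convolution involves only points where $\varphi=\psi$, and it leaves the harmonic polynomial $x(p-2a)$ unchanged. Since $g=0$ for $|p|\le t$, property iv follows. $\square$

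## 3. Iterative methods

For the system (3), the inertial method of [5] takes the following form.

**Algorithm 1.** Given $\mathsf x_1,\mathsf y_0,\mathsf y_1$, compute
$$\begin{aligned}\omega_k&=(1-\Theta_k)\mathsf y_k+\Theta_k\mathsf y_{k-1},\\ \mathsf x_{k+1}&=(1-\alpha_k)\mathsf x_k+\alpha_k(\omega_k-\rho T\omega_k),\\ \mathsf y_{k+1}&=\mathsf x_{k+1}-\rho T\mathsf x_{k+1}.\end{aligned}$$

Our benchmark is a scheme without inertia.

**Algorithm 2.** Given $\mathsf x_0=\mathsf y_0$, compute
$$\mathsf x_{k+1}=\mathsf x_k-\tfrac14(T\mathsf x_k-T\mathsf y_k),\qquad \mathsf y_{k+1}=\mathsf x_{k+1}-\tfrac14T\mathsf y_k.$$

The lower bound applies to a much larger class.

**Definition 3.** A *first-order method* on $\mathbb R^d$ produces points $z_1,z_2,\dots$. Its $i$-th call returns
$$f(z_i),\qquad\nabla f(z_i),\qquad\nabla^2f(z_i)z_j\quad(j\le i).$$
Each $z_i$ is an arbitrary Borel function of the earlier answers and of a random seed independent of $f$. The output after $k$ calls is $z_{k+1}$.

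The method may depend on $\kappa$, $d$ and $k$. Its points need not be bounded or lie in the span of earlier answers. Any Hessian-vector product costs at most two calls. So does one iteration of either algorithm above, for any real parameters $\Theta_k,\alpha_k$ chosen from the available information.

## 4. Convergence analysis

Dimension-free linear convergence under uniform nondegeneracy is due to [10, 11]. We include a short proof only to fix the benchmark in our notation.

**Proposition 1.** *Let $f\in\mathcal G_\kappa(d)$. Then $T=\nabla f$ has a unique zero $z^*$, and Algorithm 2 satisfies*
$$\|T\mathsf x_k\|\le3\Big(1-\frac1{20\kappa^2}\Big)^{k/2}\|T\mathsf x_0\|.$$

*Proof.* Let $E(\mathsf x)=f(\mathsf x)-\min_{\mathsf y}\{f(\mathsf y)+2\|\mathsf x-\mathsf y\|^2\}$. The minimizer $J\mathsf x$ satisfies $\mathsf x-J\mathsf x=\frac14TJ\mathsf x$. Hence $J$ is $\frac43$-Lipschitz, and $\nabla E=T-TJ$ is $\frac73$-Lipschitz. Taylor's inequality at $J\mathsf x$ and Definition 2 give
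$$\tfrac3{32}\|TJ\mathsf x\|^2\le E(\mathsf x)\le\tfrac5{32}\|TJ\mathsf x\|^2,\qquad\|\nabla E(\mathsf x)\|^2\ge\frac{\|TJ\mathsf x\|^2}{16\kappa^2}\ge\frac{2E(\mathsf x)}{5\kappa^2}.$$
Put $d_k=T\mathsf x_k-T\mathsf y_k$ and $e_k=\|\mathsf y_k-J\mathsf x_k\|$. Then $\|d_k-\nabla E(\mathsf x_k)\|\le e_k$, and so
$$E(\mathsf x_{k+1})\le E(\mathsf x_k)-\tfrac18\|\nabla E(\mathsf x_k)\|^2-\tfrac5{96}\|d_k\|^2+\tfrac18e_k^2.$$
Moreover, $e_{k+1}\le\frac14(e_k+\frac13\|d_k\|)$, whence $e_{k+1}^2\le\frac18e_k^2+\frac1{72}\|d_k\|^2$. Thus each step multiplies $E(\mathsf x_k)+e_k^2$ by at most $1-1/(20\kappa^2)$. The initial value is at most $\frac7{32}\|TJ\mathsf x_0\|^2$. The estimate now follows from $\frac34\|TJ\mathsf x\|\le\|T\mathsf x\|\le\frac54\|TJ\mathsf x\|$. By Definition 2, $(\mathsf x_k)$ is a Cauchy sequence, and its limit is the only zero of $T$. $\square$

Our main result is the following.

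**Theorem 1.** *There are absolute constants $\kappa_0,c>0$ with the following property. Let $\kappa\ge\kappa_0$, $k\ge1$ and $0<\delta<1$. Then there are a dimension $d$ and a random function $f\in\mathcal G_\kappa(d)$, with critical point $z^*\ne0$, such that every first-order method satisfies*
$$\min\left\{\frac{\|z_{k+1}-z^*\|}{\|z^*\|},\ \frac{\|\nabla f(z_{k+1})\|}{\|\nabla f(0)\|}\right\}\ \ge\ \frac1{700}\exp\Big(-\frac{k}{c\,\kappa^{3/2}}\Big)\tag{8}$$
*with probability at least $1-\delta$.*

We construct $f$ and prove four lemmas about it. Fix an integer $n\ge2$ and put
$$N=n^2,\qquad\vartheta=1-\frac1N,\qquad m=2N+\Big\lceil\frac k{2n+2}\Big\rceil,\qquad D=m(2n+2).$$
A vector $z\in\mathbb R^D$ consists of $m$ consecutive blocks. The coordinates of block $j$ are, in this order,
$$p_j,\ w_{j,1},\ q_{j,1},\ w_{j,2},\ \dots,\ q_{j,n-1},\ w_{j,n},\ s_j,\ x_j.$$
We use the abbreviations
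$$q_{j,0}=p_j/\sqrt n,\qquad q_{j,n}=s_j/\sqrt n,\qquad a_j=p_j-s_j,\qquad x_0=p_{m+1}=0.$$
Let $\sigma\in(0,1]$, to be chosen later, and let $\Psi$ be given by Lemma 2. Define
$$h(z,t)=\sum_{j=1}^m\Big\{p_j(x_j-\vartheta x_{j-1})+\sum_{i=1}^nw_{j,i}(q_{j,i}-q_{j,i-1})+\Psi(x_j,p_j,a_j,t)\Big\}.\tag{9}$$
The three terms are the chain, the inserted path and the switch.

**Lemma 3.** *There is an absolute constant $C_1$ such that, for every fixed $t$,*
$$\frac1{13N}\|\Delta z\|\le\|\Delta\nabla_zh\|\le C_1\|\Delta z\|.$$

*Proof.* With the derivatives of $\Psi$ evaluated at $(x_j,p_j,a_j,t)$, we have
$$\begin{aligned}
\partial_{x_j}h&=p_j-\vartheta p_{j+1}+\Psi_x,\\
\partial_{p_j}h&=x_j-\vartheta x_{j-1}-w_{j,1}/\sqrt n+\Psi_p+\Psi_a,\\
\partial_{s_j}h&=w_{j,n}/\sqrt n-\Psi_a,\\
\partial_{w_{j,i}}h&=q_{j,i}-q_{j,i-1}\qquad(1\le i\le n),\\
\partial_{q_{j,i}}h&=w_{j,i}-w_{j,i+1}\qquad(1\le i<n).
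\end{aligned}\tag{10}$$
The linear part has bounded absolute row and column sums, and the switches act on disjoint sets of coordinates. Together with Lemma 2.i, this gives the upper bound.

For the lower bound, fix two points. In the rest of this proof, $x_j,p_j,s_j,a_j,w_{j,i},q_{j,i}$ denote the *differences* of these quantities. Let $\alpha_j,\beta_j,\gamma_j$ be the differences of $\Psi_p,\Psi_x,\Psi_a$ in block $j$. Let $R_j$ be the norm of block $j$ of $\Delta\nabla_zh$, and let $R=\|\Delta\nabla_zh\|$.

Telescoping the last two lines of (10) and using the Cauchy–Schwarz inequality, we obtain
$$|q_{j,i}-p_j/\sqrt n|\le\sqrt n\,R_j,\qquad|w_{j,i}-w_{j,n}|\le\sqrt n\,R_j\qquad(1\le i\le n).\tag{11}$$
The first estimate with $i=n$ gives $|a_j|\le nR_j$. Next, add the second and third lines of (10), so that $\Psi_a$ cancels. Using (11), and also the first line of (10), we get
$$|x_j-\vartheta x_{j-1}+\alpha_j|\le3R_j,\qquad|p_j-\vartheta p_{j+1}+\beta_j|\le R_j.$$
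Multiply the two expressions inside the absolute values by $x_j$ and $p_j$, respectively, and sum over $j$. With $S^2=\|x\|^2+\|p\|^2$, this yields
$$\frac{S^2}N+\sum_j(\alpha_jx_j+\beta_jp_j)\le\sqrt{10}\,RS\le\frac{S^2}{2N}+5NR^2.$$
By (4), the sum on the left is at least $\frac18\|\gamma\|^2-2NR^2$. Hence
$$\frac{S^2}{2N}+\frac{\|\gamma\|^2}8\le7NR^2,$$
so that $S\le4NR$ and $\|\gamma\|\le8nR$.

It remains to bound the other coordinates. By (11), both $\|s\|$ and the norm of $(q_{j,i})_{1\le i<n}$ are at most $\|p\|+nR\le5NR$. The third line of (10) and (11) give $|w_{j,i}|\le\sqrt n(|\gamma_j|+2R_j)$. Therefore
$$\|w\|\le n(\|\gamma\|+2R)\le9NR.$$
Altogether, $\|\Delta z\|^2\le(16+25+25+81)N^2R^2\le(13NR)^2$. $\square$

Let $V_l\subset\mathbb R^D$ be the span of the first $l$ coordinate vectors. Write
$$h(z,t)=\tfrac12\langle H_0z,z\rangle+\nu(z,t),$$
where $H_0$ is symmetric and
$$\begin{aligned}\tfrac12\langle H_0z,z\rangle&=\sum_j\Big\{2s_jx_j-\vartheta p_jx_{j-1}+\sum_iw_{j,i}(q_{j,i}-q_{j,i-1})\Big\},\\ \nu(z,t)&=\sum_j\big\{\Psi(x_j,p_j,a_j,t)-x_j(p_j-2a_j)\big\}.\end{aligned}$$
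The matrix $H_0$ is tridiagonal in our ordering, so $H_0V_l\subset V_{l+1}$. By Lemma 2.iv, $\nu(\cdot,\sigma)$ vanishes near the origin. Hence $H_0$ also satisfies the two bounds of Lemma 3.

**Lemma 4.** *Let $t\ge\sigma$ and $l<D$. If all coordinates of $z$ with index greater than $l$ have absolute value less than $t/2$, then $\nabla_z\nu(z,t)\in V_{l+1}$.*

*Proof.* The $j$-th term of $\nu$ depends only on $p_j,s_j,x_j$. If the index of $s_j$ is at most $l$, then all three indices are at most $l+1$. Otherwise $|s_j|,|x_j|<t/2$, and by Lemma 2.iv the term equals $-\tilde g(p_j,t)$ near $z$. Its gradient is then directed along the coordinate $p_j$, and it vanishes if the index of $p_j$ exceeds $l$. $\square$

To handle random and unbounded queries, we add many copies of the quadratic part and let $t$ grow with the norm of the point. Equip $\mathbb R^{D\times M}$ with the Frobenius inner product, and let $e$ be the first coordinate vector of $\mathbb R^M$. Define $b\in\mathbb R^D$ by $\langle b,z\rangle=N^{-1}\sum_{j\le N}p_j$. Put
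$$F(Z)=\tfrac12\langle H_0Z,Z\rangle+\nu(Ze,\tau(Z))-\langle b,Ze\rangle,\qquad\tau(Z)=\sigma\sqrt{1+\|Z\|^2}.$$
This function is of class $C^\infty$, and
$$\nabla F(Z)=H_0Z+\big(\nabla_z\nu(Ze,\tau(Z))-b\big)e^\top+\nu_t(Ze,\tau(Z))\,\nabla\tau(Z).\tag{12}$$
In particular, $\|\nabla F(0)\|=\|b\|=1/n$.

Let $z^\circ\in\mathbb R^D$ have the coordinates
$$x_j^\circ=1-\vartheta^j\quad(j\le N),\qquad x_j^\circ=(1-\vartheta^N)\vartheta^{j-N}\quad(j>N),$$
with all other coordinates zero. Then $\|z^\circ\|^2\le2N$. Below, $C'$ denotes constants that depend on $n$ and $m$, but not on $\sigma$ or $M$.

**Lemma 5.** *If $\sigma$ is small enough, depending only on $n$ and $m$, then*
$$\frac1{14N}\|\Delta Z\|\le\|\Delta\nabla F\|\le(C_1+1)\|\Delta Z\|,$$
*and the unique zero $Z^*$ of $\nabla F$ satisfies $\|Z^*-z^\circ e^\top\|\le C'\sigma$.*

*Proof.* For fixed $t$, consider the mapping
$$Z\mapsto H_0Z+(\nabla_z\nu(Ze,t)-b)e^\top.$$
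It acts as $\nabla_zh(\cdot,t)-b$ on the first column and as $H_0$ on the others. It therefore satisfies the bounds of Lemma 3.

By Lemma 2, $\nabla\nu$ is $C'$-Lipschitz in $(z,t)$, and $\|\nabla\nu(0,0)\|\le C'\sigma$. Thus $|\nu_t(Ze,\tau(Z))|\le C'\sqrt{1+\|Z\|^2}$. We also have
$$\|\nabla\tau\|\le\sigma,\qquad\|\nabla^2\tau(Z)\|_{\rm op}\le\frac{\sigma}{\sqrt{1+\|Z\|^2}}.$$
It follows that the last term of (12) is $C'\sigma$-Lipschitz. When two points $Z,Z'$ are compared, replacing $\tau(Z')$ by $\tau(Z)$ in the middle term changes that term by at most $C'\sigma\|Z-Z'\|$. This proves both bounds for small $\sigma$. Proposition 1, applied to a multiple of $F$, gives the zero $Z^*$.

Finally, $x_j^\circ\ge0$, and $x_j^\circ-\vartheta x_{j-1}^\circ$ equals $1/N$ for $j\le N$ and $0$ otherwise. By (10) and Lemma 2.iii, $\|\nabla_zh(z^\circ,0)-b\|\le C'\sigma$. Since $\tau(z^\circ e^\top)\le C'\sigma$, we obtain $\|\nabla F(z^\circ e^\top)\|\le C'\sigma$. The lower bound just proved gives the estimate for $Z^*$. $\square$

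Let $d=DM$, and let $U:\mathbb R^d\to\mathbb R^{D\times M}$ be a Haar distributed linear isometry. Define
$$f(z)=\frac{F(Uz)}{C_1+1}.\tag{13}$$
Put $l_0=N(2n+2)$, so that $b\in V_{l_0}$ and $l_0+k+1\le D$. The next lemma shows that a method discovers only one further coordinate per call.

**Lemma 6.** *If $M$ is large enough, depending only on $D,k,\sigma,\delta$, then every first-order method applied to (13) satisfies*
$$\operatorname{dist}(Z_{k+1}e,V_{l_0+k})\le\tfrac\sigma4\|Z_{k+1}\|,\qquad\text{where }Z_i=Uz_i,$$
*with probability at least $1-\delta$.*

*Proof.* Our estimates will be uniform in the method, so we may fix its seed. We reveal $U$ gradually, each time revealing $U$ or $U^{-1}$ on a subspace determined by what is already known. By invariance of Haar measure, the isometry between the unrevealed orthogonal complements remains conditionally Haar distributed.

We construct subspaces $\{0\}=E_0\subset E_1\subset\cdots$ of $\mathbb R^M$. Write $\mathbb R^D\otimes E_i$ for the space of matrices whose rows lie in $E_i$, and put
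$$\mathcal W_i=\mathbb R^D\otimes E_i+V_{l_0+i}\,e^\top,\qquad\mathcal W_i'=\mathbb R^D\otimes E_i+V_{l_0+i-1}\,e^\top.$$
Thus $\mathcal W_{i-1}\subset\mathcal W_i'\subset\mathcal W_i$. Initially we reveal $U^{-1}$ on $\mathcal W_0$.

At the start of round $i\le k+1$, the map $U^{-1}$ has been revealed exactly on $\mathcal W_{i-1}$, and $z_i$ is known. Reveal $Z_i$, and let $Y$ be its component orthogonal to $\mathcal W_{i-1}$. Let $E_i$ be the sum of $E_{i-1}$ and the row space of $Y$. Then $Z_i\in\mathcal W_i'$. Now reveal $U^{-1}$ on $\mathcal W_i$. Call the round *successful* if
$$\|\Pi_{E_i}e\|^2\le\frac{i}{k+1}\cdot\frac{\sigma^2}{16},$$
and stop the procedure otherwise.

Suppose that round $i$ is successful, and let $Z\in\mathcal W_i'$. The rows of $Z$ with index greater than $l_0+i-1$ lie in $E_i$. Hence
$$\operatorname{dist}(Ze,V_{l_0+i-1})\le\|Z\|\,\|\Pi_{E_i}e\|\le\tfrac\sigma4\|Z\|<\tfrac12\tau(Z).\tag{14}$$
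By Lemma 4, the middle term of (12) lies in $\mathcal W_i$. So does the first term, because $H_0$ is tridiagonal. So does the last, because $\nabla\tau(Z)$ is a multiple of $Z$. Consequently,
$$\nabla F(\mathcal W_i')\subset\mathcal W_i.$$
Differentiating along $\mathcal W_i'$ shows that $\nabla^2F(Z_i)Z_j\in\mathcal W_i$ for all $j\le i$. The whole answer to the $i$-th call is therefore determined by the revealed information. So is $z_{i+1}$, and the procedure can continue.

It remains to bound the probability of failure in round $i$, given the earlier rounds. If $Y=0$, the round is successful. Otherwise the direction of $Y$ is uniform in $\mathcal W_{i-1}^\perp$. Only its row space matters, so we may take $Y$ to be standard Gaussian in this subspace. Its rows are then independent. The first $l_0+i-1$ rows are standard Gaussian in $(E_{i-1}+\mathbb Re)^\perp$, and the others are standard Gaussian in $E_{i-1}^\perp$.

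These subspaces have codimension at most $kD+1$. By Chebyshev's inequality, $YY^\top/M\to I_D$ in probability as $M\to\infty$, uniformly over the earlier rounds. Also, $\mathbb E\|Ye\|^2\le D$. Since the rows of $Y$ are orthogonal to $E_{i-1}$,
$$\|\Pi_{E_i}e\|^2-\|\Pi_{E_{i-1}}e\|^2=\big\langle(YY^\top)^{-1}Ye,Ye\big\rangle.$$
This tends to zero in probability, with the same uniformity. For large $M$, each round therefore fails with conditional probability at most $\delta/(k+1)$. With probability at least $1-\delta$ all rounds succeed, and (14) with $i=k+1$ gives the assertion. $\square$

*Proof of Theorem 1.* Let $\kappa_0=56(C_1+1)$ and
$$n=\Big\lfloor\sqrt{\kappa/(14(C_1+1))}\Big\rfloor.$$
Then $n\ge2$ and $n^3\ge c\kappa^{3/2}$ for an absolute constant $c>0$. We first choose $\sigma$ small, depending only on $n$ and $k$, and then choose $M$ by Lemma 6. By Lemma 5, the function (13) belongs to $\mathcal G_\kappa(d)$. Its critical point is $z^*=U^{-1}Z^*$, and $0<\|z^*\|\le2n$.

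The last $N$ blocks are orthogonal to $V_{l_0+k}$. We have $\frac14\le\vartheta^N\le\frac12$ and $m-N\le N+1+k/(2n)$. In each of these blocks, therefore,
$$x_j^\circ\ge\tfrac12\vartheta^{m-N}\ge\tfrac1{16}\,2^{-k/n^3}.$$
Hence
$$\operatorname{dist}(z^\circ,V_{l_0+k})\ge\frac n{16}\,2^{-k/n^3}.\tag{15}$$

Put $\varrho=\|z_{k+1}-z^*\|=\|Z_{k+1}-Z^*\|$. On the event of Lemma 6, Lemma 5 gives
$$\begin{aligned}\operatorname{dist}(z^\circ,V_{l_0+k})&\le\|z^\circ-Z_{k+1}e\|+\tfrac\sigma4\|Z_{k+1}\|\\&\le\varrho+C'\sigma+\tfrac\sigma4(\varrho+2n)\le2\varrho+C'\sigma.\end{aligned}$$
For $\sigma$ small enough, comparison with (15) yields
$$\varrho\ge\frac n{50}\,2^{-k/n^3}\ge\frac1{100}\,2^{-k/n^3}\|z^*\|.$$
Finally, Lemma 5 and $\|\nabla F(0)\|=1/n$ give
$$\|\nabla F(Z_{k+1})\|\ge\frac{\varrho}{14n^2}\ge\frac1{700}\,2^{-k/n^3}\|\nabla F(0)\|.$$
These two estimates imply (8). $\square$

We record two consequences.

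**I.** The first concerns the question stated in the introduction. Let $\mathcal N(\kappa,\varepsilon)$ be the least $k\geq1$ such that, in every dimension $d$, some first-order method achieves
$$\|\nabla f(z_{k+1})\|\le\varepsilon\|\nabla f(0)\|$$
with probability at least $1/2$ for each $f\in\mathcal G_\kappa(d)$.

**Theorem 2.** *For $\kappa\ge\kappa_0$ and $0<\varepsilon<1/700$,*
$$c\,\kappa^{3/2}\log\frac1{700\varepsilon}\ \le\ \mathcal N(\kappa,\varepsilon)\ \le\ 2\Big\lceil40\kappa^2\log\frac3\varepsilon\Big\rceil.$$
*In particular, no dimension-free bound $O(\kappa^\beta\log(1/\varepsilon))$ with $\beta<3/2$ is possible.*

*Proof.* Apply Theorem 1 with $k=\mathcal N(\kappa,\varepsilon)$ and $\delta=1/4$. With positive probability, the method succeeds and (8) holds. This gives the lower bound. The upper bound is Proposition 1 with $\mathsf x_0=0$. $\square$

**II.** The second concerns the system (3).

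**Theorem 3.** *Let $\kappa\ge\kappa_0$, $0<\rho<2$ and $k\ge1$. In a sufficiently high dimension, the following holds for every deterministic rule that selects real parameters $\Theta_i,\alpha_i$ from the earlier evaluations. There is a $1$-Lipschitz, relaxed $(2\kappa,1/\kappa)$-cocoercive gradient mapping $T$ such that (3) has a unique solution $(z^*,z^*)\neq(0,0)$, and Algorithm 1, started at the origin, satisfies*
$$\|\mathsf y_{k+1}-z^*\|\ge\frac1{700}\exp\Big(-\frac{2k}{c\,\kappa^{3/2}}\Big)\|z^*\|.$$

*Proof.* Computing $\mathsf y_{k+1}$ takes $2k$ calls. Apply Theorem 1, and choose a realization of $f$ for which (8) holds. The remaining assertions follow from the proof of Lemma 1 and case II of Section 2. $\square$

This does not conflict with the convergence theorems of [5]. Their additional inequalities between the constants fail for these mappings.

## 5. Conclusion

For gradient mappings, relaxed cocoercivity and Lipschitz continuity are enough for dimension-free linear convergence. They are not enough for the square-root acceleration that inertia gives on affine problems. We proved that at least a constant multiple of $\kappa^{3/2}\log(1/\varepsilon)$ evaluations is needed in the worst case, for large $\kappa$ and small $\varepsilon$, whatever memory or randomization is used.

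The dimension of our examples and the bounds on their third derivatives depend on the number of calls. The result therefore does not exclude faster convergence in a fixed dimension, or under a fixed Lipschitz bound on the Hessian. We have also not closed the gap between the exponents $3/2$ and $2$, so a partial acceleration remains possible.
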